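\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\title{One-Against-All Regression in Logarithmic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that conditional probabilities over $n$ labels can be learned
online as accurately as by linear one-against-all regression, with
exponentially less computation.  We give an algorithm that touches
$O(\log n)$ weight vectors per example.  On every sequence of $T$
examples, its expected squared loss is within $O(B\sqrt{T}\log(nT))$ of
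that of the best linear one-against-all predictor of Frobenius norm at
most $B$.  A variant running in polylogarithmic time has regret
$O(B\sqrt T)$, which is optimal even among algorithms with unlimited
computation.  The bounds are independent of the number of features.  They
need no weak learning assumption, no correct model, and no structure on
the labels: both algorithms use a uniformly random label tree.
\end{abstract}

\section{Introduction}

Can the conditional probability of one of $n$ labels be learned in time
$O(\log n)$ per example, and as accurately as by one-against-all
regression?  One-against-all keeps a linear regressor for every label and
trains all of them on every example.  With gradient descent, its total
squared loss on any $T$ examples is within $O(B\sqrt T)$ of that of the
best weight matrix of norm $B$~\cite{CLW}.  Its drawback is the $n$
updates per example.

Beygelzimer, Langford, Lifshits, Sorkin and Strehl~\cite{CPT} replaced it
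with the conditional probability tree, which needs $O(\log n)$ updates, and
found experimentally that the two can be equally accurate.  Their analysis
bounds the error of the tree by the errors of the regressors at its nodes.
It leaves open whether those errors can be made small on problems that
one-against-all solves.  In general they cannot.  There is a problem on
which a linear one-against-all predictor is exact and every binary tree of
linear regressors has constant excess loss (Claim~\ref{claim:trees}).

Later work returns to this gap.  The survey~\cite{survey} points to
representation as the reason that one-against-all often beats reductions
with stronger guarantees, and asks for a theory that accounts for it.
Daum\'e et al.~\cite{recall} ask of a replacement for one-against-all that
it be as accurate, train and predict in logarithmic time, work online, and
use comparable space.  We prove that, for linear regression with squared
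loss, all four requirements can be met together.

\subsection{Main Results}

In Section~\ref{sec:analysis} we give an online algorithm that uses
$O(\log n)$ expected time per example, stores fewer than $3n$ weight
vectors, and has regret
\[
O\big(B\sqrt T\,\log(nT)\big)
\]
against every linear one-against-all predictor of Frobenius norm at most
$B$, on every sequence of examples (Theorem~\ref{thm:log}).  The labels
need not be known in advance.  In Section~\ref{sec:optimal} we remove the
logarithm, obtaining regret
\[
O\big(B\sqrt T\big)
\]
in time polylogarithmic in $n$ and $T$ (Theorem~\ref{thm:opt}).  No
algorithm does better, whatever its running time (Claim~\ref{claim:lower}).
To our knowledge, no earlier algorithm with polylogarithmic time per example
came within a polylogarithmic factor of this rate.

Both algorithms keep the one-against-all regressors but truncate each
prediction at a \emph{cap}.  The caps have a small sum and can be sampled,
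so a few sampled labels can stand in for the $n$ negative updates.  The
difficulty is to learn caps that are rarely too low for the true label.  We
use a tree in which the branching probability at a node is a \emph{ratio}
of linear functions.  Such a tree represents any linear predictor whose
outputs are probability vectors, however the labels are arranged.  An
arbitrary linear predictor also has negative outputs, and these create an
error in every round.  In a random tree that error is quadratic in the
distance from the prediction to the nonnegative vectors of small sum.  A
shrinkage step gains enough to cancel it.

The results have limits.  The comparison is with the raw linear scores, not
with clipped scores or a softmax.  The examples may not depend on the
algorithm's coins.  As with one-against-all, the estimates need not sum to
one; Theorem~\ref{thm:normal} gives normalized estimates against a smaller
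class.  The constants are large, and we report no experiments.

\subsection{Prior Work}

Regret bounds for probabilistic trees~\cite{CPT,Wydmuch,PLT} are relative
to the true conditional probabilities at the nodes.  The
LOMtree~\cite{LOM} and the Recall Tree~\cite{recall} have boosting bounds
under weak learning assumptions.  Neither kind of bound compares with
one-against-all.  The Recall Tree is the closest earlier design, since it
uses a tree to choose candidates and one-against-all predictors to score
them.

The closest earlier guarantee is that of Hsu, Kakade, Langford and
Zhang~\cite{HKLZ}.  They observed that random linear combinations of good
linear predictors are good linear predictors, an idea we also use.  Their
bound for $O(k\log n)$ regressors multiplies the approximation error by a
constant and adds a sparsity term that can be of order $1/k$.  Making that
term $1/\sqrt T$ takes about $\sqrt T$ regressors per example.

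Vincent, de Br\'ebisson and Bouthillier~\cite{Vincent} compute the exact
one-against-all gradient in time independent of $n$ but quadratic in the
number of features, which is prohibitive for a bag of words.  Sampling $m$
negative labels uniformly costs a factor $\sqrt{n/m}$ in the usual regret
bound.  Blanc and Rendle~\cite{BR} draw negative labels from a tree of
summed features, using a kernel that makes all scores nonnegative.

Our tree update combines regret matching~\cite{HM} and its decomposition
over a tree~\cite{CFR} with the treatment of features in defensive
forecasting~\cite{VTS}.  Section~\ref{sec:optimal} takes from sparse
recovery the use of signed hashing~\cite{CCF} and of a code to name the
occupant of a hash bucket~\cite{GLPS}.

\subsection{Outline}

Section~\ref{sec:given} analyzes one-against-all with caps supplied from
outside.  Section~\ref{sec:online} shows how to learn the caps and proves
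the main theorems.  Section~\ref{sec:lower} contains the lower bounds.

\section{Problem Setting}

Observations lie in the unit ball of a Hilbert space $H$, and labels in
$\{1,\ldots,n\}$.  By adding unused labels we may take $n=2^d$ with
$d\ge1$.  An arbitrary sequence $(x_1,y_1),\ldots,(x_T,y_T)$ is fixed in
advance.  In round $t$ the learner sees $x_t$ and commits to a vector
$Q_t\in\R^n$, any coordinate of which it can evaluate on request.  It then
sees $y_t$ and incurs the \emph{squared loss}
\[
\ell(Q_t,y_t)=\norm{Q_t-e_{y_t}}^2 ,
\]
where $e_y$ is the $y$th unit vector.  This is the sum of the losses on the
$n$ one-against-all problems.

A \emph{linear one-against-all predictor} is a matrix $W$ with rows
$w_1,\ldots,w_n\in H$.  Its prediction in round $t$ is $p_t=Wx_t$, and
$\norm W^2=\sum_y\norm{w_y}^2$.  The \emph{regret} is
\[
\Reg(W)=\E\sum_{t=1}^T\big(\ell(Q_t,y_t)-\ell(p_t,y_t)\big),
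\]
with the expectation over the learner's coins.  We compete with all $W$
having $\norm W\le B$, where $1\le B\le\sqrt T$.  (For larger $B$,
predicting zero has regret at most $B\sqrt T$.)

One unit of time pays for a scalar operation, an inner product of a stored
vector with $x_t$, or the addition of a multiple of $x_t$ to a stored
vector.  The actual running time is thus the stated time multiplied by the
number of nonzero features.  Weight vectors and random tables are created
on first use.

If the examples are drawn independently from a distribution $P$, a regret
bound $R$ gives
\[
\frac1T\sum_t\E\norm{Q_t-P(\cdot\mid x_t)}^2
\le\inf_{\norm W\le B}\E\norm{Wx-P(\cdot\mid x)}^2+\frac RT .
\]
The left side also bounds the average of the loss studied in~\cite{CPT},
which weights the squared error on label $y$ by $P(y\mid x)$.

We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$, and use the identity
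\begin{equation}\label{eq:loss}
\ell(q,y)-\ell(p,y)+\norm{q-p}^2=2\ip{e_y-q}{p-q}.
\end{equation}

\section{One-Against-All Given Caps}\label{sec:given}

Throughout this section $K\ge32$, $M$ is a positive integer multiple of
$K$, and $k=6\lceil\ln 4T\rceil$.

\begin{definition}
A \emph{cap rule} uses $x_t$ and the past to produce a vector $c_t\ge0$ with
$\norm{c_t}_1\le M$.  It can evaluate any $c_t(z)$, and it can draw a
\emph{sample}, which is the label $z$ with probability $c_t(z)/M$ and is
empty with the remaining probability.
\end{definition}

\subsection{Capped One-Against-All}

Algorithm~\ref{alg:capped} is gradient descent on truncated predictions.
The vectors $v$, $q$ and $Q$ are never formed; their coordinates are
computed when needed.  Clipping $Q$ at $1$ would only lower its loss.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Capped One-Against-All (cap rule, step size $\eta$, number of
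samples $m$, shrinkage probability $\rho$)}
\label{alg:capped}
$U\leftarrow0$\;
\ForEach{observation $x$, with caps $c$}{
Let $v=Ux$ and $q(z)=\min\{v(z)_+,c(z)\}$.  Set $\theta=0$.\;
\If{a coin of bias $\rho$ comes up heads}{
Draw $4kM/K$ samples.  For a sample $z$, record the value $q(z)$ with
probability $q(z)/c(z)$ and $0$ otherwise.  For an empty sample, record
$0$.\;
Set $\theta$ to the $k$th largest recorded value.\;}
{\bf predict} $Q(z)=(q(z)-\theta)_+$, and receive $y$.\;
Call the round a \emph{miss} if $v(y)>c(y)$.\;
Draw $m$ new samples, and let
$\hat q=\frac Mm\sum_z\frac{q(z)}{c(z)}e_z$, summed over the nonempty
ones.\;
$U\leftarrow U+\eta\,(I[\text{no miss}]\,e_y-\hat q)\,x^\top$\;
If the round is a miss, report $(x,y)$ to the cap rule.\;
}
\end{algorithm}

\subsection{Analysis of Capped One-Against-All}

Let $D(p)$ be the Euclidean distance from $p\in\R^n$ to the set
$\{p'\ge0:\norm{p'}_1\le K/2\}$.  The next theorem charges the caps only
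for misses, and gives them a credit in terms of $D$.

\begin{theorem}\label{thm:capped}
For any cap rule, any $0<\eta\le1/4$ and $0<\rho\le1$, and any $W$ with
$\sum_t\ell(p_t,y_t)\le T$,
\begin{align*}
\Reg(W)\le{}&\frac{\norm W^2}{\eta}+\Big(9+\frac{M^2}m\Big)\eta T+1\\
&+2\,\E\sum_{t\ \mathrm{a\ miss}}\big(p_t(y_t)-c_t(y_t)\big)
-\frac\rho6\sum_tD(p_t)^2 .
\end{align*}
\end{theorem}

\begin{proof}
We have $D(p_t)\le\norm{q_t-p_t}+D(q_t)$.  By Cauchy--Schwarz and
$2+4/\rho\le6/\rho$,
\[
\tfrac\rho6D(p_t)^2\le\tfrac12\norm{q_t-p_t}^2+\tfrac\rho4D(q_t)^2 .
\]
Now sum Lemma~\ref{lem:shrink} over the rounds and add Lemma~\ref{lem:gd}.
\end{proof}

The condition on $W$ costs nothing in our applications.  The zero matrix has
total loss $T$, so any $W$ violating the condition has
$\Reg(W)\le\Reg(0)$.

\begin{lemma}\label{lem:gd}
Under the hypotheses of Theorem~\ref{thm:capped},
\begin{align*}
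\E\sum_t\Big(\ell(q_t,y_t)&-\ell(p_t,y_t)+\tfrac12\norm{q_t-p_t}^2\Big)\\
&\le\frac{\norm W^2}{\eta}+\Big(9+\frac{M^2}m\Big)\eta T
+2\,\E\sum_{t\ \mathrm{a\ miss}}\big(p_t(y_t)-c_t(y_t)\big).
\end{align*}
\end{lemma}

\begin{proof}
Fix a round and let $G=I[\text{no miss}]\,e_y-q$.  If $v(z)<0$, then
$q(z)=0$ and $G(z)\ge0$.  If $v(z)>c(z)$, then $G(z)=-q(z)\le0$, because
either $z\neq y$ or the round is a miss.  In all other cases $q(z)=v(z)$.
Hence $\ip G{q-v}\ge0$.  Since $q(y)=c(y)$ on a miss,
\begin{equation}\label{eq:step}
\ip{e_y-q}{p-q}\le\ip G{p-v}+I[\text{miss}]\big(p(y)-c(y)\big).
\end{equation}

Given the past and the caps, $\hat q$ is the average of $m$ independent
vectors of mean $q$ and norm at most $M$.  The update therefore changes
$\norm{U-W}^2$ in expectation by at most
\[
-2\eta\ip G{p-v}+\eta^2\big(\norm G^2+M^2/m\big).
\]
Summing over the rounds,
\[
2\,\E\sum_t\ip{G_t}{p_t-v_t}
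\le\frac{\norm W^2}\eta+\eta\,\E\sum_t\norm{G_t}^2+\frac{\eta TM^2}m .
\]
As $q\ge0$, we have
$\norm G^2\le1+\norm q^2\le1+2\norm p^2+2\norm{q-p}^2$.  Also
$\sum_t\norm{p_t}^2\le\sum_t(2\ell(p_t,y_t)+2)\le4T$.  Thus
\[
\eta\sum_t\norm{G_t}^2\le9\eta T+\tfrac12\sum_t\norm{q_t-p_t}^2 .
\]
Combining these bounds with \eqref{eq:loss} and \eqref{eq:step} proves the
lemma.
\end{proof}

Shrinkage helps because a prediction whose sum is far above one must
overestimate many labels, while only one label can occur.

\begin{lemma}\label{lem:shrink}
In every round and for every $y$, the expectation over $\theta$ satisfies
\[
\E\,\ell(Q,y)\le\ell(q,y)-\tfrac\rho4D(q)^2+\tfrac1T .
\]
\end{lemma}

\begin{proof}
On tails $Q=q$, so condition on heads.  For $\tau>0$ let
$F(\tau)=\sum_{z:q(z)\ge\tau}q(z)$.  The number of recorded values that are
at least $\tau$ is binomial with mean $4kF(\tau)/K$.  Consider the events
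\[
\text{(a)}\ \sum_{z:q(z)>\theta}q(z)\le K/2,\qquad\quad
\text{(b)}\ \ \theta=0\ \text{ or }\ F(\theta)\ge K/8 .
\]
If (a) fails, then $\theta$ is below the largest coordinate value $\tau$ of
$q$ with $F(\tau)>K/2$.  A binomial of mean above $2k$ is then less than
$k$.  If (b) fails, then $\theta$ is at least the smallest positive
coordinate value $\tau$ with $F(\tau)<K/8$.  A binomial of mean below $k/2$
is then at least $k$.  By Chernoff's bounds, the probability that either
fails is at most $e^{-k/4}+e^{-k/6}\le1/(2T)$.

Suppose both hold, and let $A=\sum_zq(z)\min\{q(z),\theta\}$.  By (a),
$D(q)^2\le\sum_{z:q(z)\le\theta}q(z)^2\le A$.  By (b) and $K\ge32$,
$A\ge4\theta$.  Coordinate by coordinate, $\norm q^2-\norm Q^2\ge A$.
Therefore
\[
\ell(q,y)-\ell(Q,y)\ge A-2\theta\ge A/2\ge D(q)^2/2 .
\]
For any $\theta$, shrinkage raises the loss by at most $1$: only coordinate
$y$ can get worse, and only when $Q(y)\in[0,1]$.  Given heads, the expected
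gain is thus at least $D(q)^2/4-1/(2T)$.
\end{proof}

\section{Online Cap Construction}\label{sec:online}

Theorem~\ref{thm:capped} asks for caps that, summed over the misses, are
almost as large at the true label as the predictions of every linear
predictor.  We obtain them from a tree.

\subsection{The Ratio Tree}

Place the labels at the leaves of a complete binary tree of depth $d$, in
uniformly random order.  Identify each node with the set of labels below
it, and for $V\in\R^n$ write $V(j)=\sum_{z\in j}V(z)$.

Let $\tilde x=(x,1)$.  Every node $j$ other than the root holds a vector
$a_j\in H\times\R$, initially zero, and has the score
$s_j=\ip{a_j}{\tilde x}$.  If $j'$ is the sibling of $j$, the probability of
branching to $j$ is
\[
\beta_j=\begin{cases}
s_j/(s_j+s_{j'})&\text{if }s_js_{j'}>0,\\
1/2&\text{if }s_j=s_{j'}=0,\\
I[s_j>s_{j'}]&\text{otherwise.}
\end{cases}
\]
Let $\pi(z)$ be the product of the branching probabilities on the path to
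$z$.  Then $\pi$ is a distribution, and it can be evaluated and sampled in
time $O(d)$.

The tree is trained on a \emph{reward vector} $\phi\in\R^n$ by
Algorithm~\ref{alg:tree}.  There $\bar\phi_j$ is the expected reward of the
leaf reached by starting at $j$ and following the branching probabilities.
All of these quantities are computed before any weight changes.  Only
ancestors of labels with nonzero reward are affected, so for a reward with
one or two nonzero entries the update takes time $O(d)$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Ratio Tree Training (observation $x$, reward vector $\phi$)}
\label{alg:tree}
\ForEach{internal node $i$}{
Name its children $i^+,i^-$ so that
$g_i=\bar\phi_{i^+}-\bar\phi_{i^-}\ge0$.\;
\If{$\beta_{i^-}>0$}{
$a_{i^+}\leftarrow a_{i^+}+g_i\,\beta_{i^-}\,\tilde x$\;
$a_{i^-}\leftarrow a_{i^-}-g_i\,\beta_{i^+}\,\tilde x$\;}
}
\end{algorithm}

\subsection{Ratio Tree Analysis}\label{sec:analysis}

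\begin{theorem}\label{thm:log}
Run Algorithm~\ref{alg:capped} with $K=M=96k$, $\rho=1/k$, $m=1$ and
$\eta=B/(K\sqrt T)$.  Use the caps $c_t=K\pi_t$, and train the tree on the
reward $e_{y_t}$ after each miss.  Then for every sequence and every $W$
with $\norm W\le B$,
\[
\Reg(W)=O\big(B\sqrt T\log(nT)\big).
\]
Each round takes expected time $O(\log n)$, and each evaluation of $Q_t$
takes time $O(\log n)$.
\end{theorem}

\begin{proof}
We may assume that $W$ has total loss at most $T$.  Apply
Theorem~\ref{thm:capped}, and Lemma~\ref{lem:cover} below with $S$ the set
of misses.  Since $2\cdot8/K=\rho/6$, the terms in $D$ cancel, leaving
\[
\Reg(W)\le\frac{B^2}\eta+(9+K^2)\eta T+1+2\sqrt{2T}\,(dB+3K)
=O\big((K+d)B\sqrt T\big).
\]
A round draws $1+4k\rho=5$ samples on average, each costing $O(d)$, and
makes at most one tree update.
\end{proof}

The row of $U$ for a label stays zero until that label first occurs, and so
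does its estimate.  Labels can therefore be numbered as they arrive.  Only
an upper bound $n$ on their number is needed, and $T$ is always one.  Also,
since $Q_t\le K\pi_t$, all labels with $Q_t(z)\ge\tau$ can be listed in time
$O(dK/\tau)$ by exploring the nodes of probability at least $\tau/K$.

To analyze the tree, fix $W$ and $K>0$, and shift the predictions of $W$ so
that they sum to $K$:
\[
V_t(z)=p_t(z)+\frac1n\Big(K-\sum_{z'}p_t(z')\Big).
\]
With $\bar w=\frac1n\sum_zw_z$, every node $j$ satisfies
\begin{equation}\label{eq:theta}
V_t(j)=\ip{\Theta_j}{\tilde x_t},\qquad
\Theta_j=\Big(\sum_{z\in j}(w_z-\bar w),\ \frac{K|j|}n\Big).
\end{equation}
Let $\Lambda=\sum_{l=1}^d\Lambda_l$, where $\Lambda_l^2$ is the sum of
$\norm{\Theta_j}^2$ over the nodes at depth $l$.  A node is a uniformly
random set of its size, so
\[
\E\Big\lVert\sum_{z\in j}(w_z-\bar w)\Big\rVert^2
=\frac{|j|(n-|j|)}{n(n-1)}\sum_z\norm{w_z-\bar w}^2\le\frac{|j|}n\norm W^2 .
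\]
Thus $\E\Lambda_l^2\le\norm W^2+K^22^{-l}$, and Minkowski's inequality gives
\begin{equation}\label{eq:Lambda}
(\E\Lambda^2)^{1/2}\le d\norm W+3K .
\end{equation}

\begin{lemma}\label{lem:cover}
Suppose the tree is trained on $e_{y_t}$ in a set $S$ of rounds and is left
alone in the others.  The set $S$ may depend on the tree in any way.  Then
\[
\sum_{t\in S}\big(p_t(y_t)-K\pi_t(y_t)\big)\le\Lambda\sqrt{2|S|}+X,
\qquad\text{where}\quad\E X\le\frac8K\sum_{t=1}^TD(p_t)^2 .
\]
\end{lemma}

\begin{proof}
We use Lemmas~\ref{lem:core} and~\ref{lem:siblings}.  Let
$\operatorname{sib}(y)$ be the set of the $d$ siblings of nodes on the path
to $y$.  For the reward $e_y$ we have $g_i\le1$, and $g_i>0$ only if
$i^-\in\operatorname{sib}(y)$.  Lemma~\ref{lem:core}, with zero rewards
outside $S$, then gives the inequality with
\[
X=\sum_{t=1}^T\Big[\big(p_t(y_t)-V_t(y_t)\big)_+
+\sum_{j\in\operatorname{sib}(y_t)}V_t(j)_-\Big].
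\]
We have added nonnegative terms for $t\notin S$, so that the only
randomness in $X$ is the order of the leaves.

Fix a round and let $\lambda=K/2$.  Write $p=p'+\epsilon$, where $p'\ge0$,
$\norm{p'}_1\le\lambda$ and $\norm\epsilon=D(p)$.  Let $\bar\epsilon$ be the
mean coordinate of $\epsilon$, and let $r(z)=\epsilon(z)-\bar\epsilon$.  Then
$\norm r^2+n\bar\epsilon^{\,2}=D(p)^2$, and
\begin{align*}
V(z)&=p'(z)+r(z)+(K-\norm{p'}_1)/n\ \ge\ r(z)+\lambda/n,\\
p(z)-V(z)&\le\bar\epsilon-\lambda/n\ \le\ n\bar\epsilon^{\,2}/(4\lambda).
\end{align*}
By Lemma~\ref{lem:siblings}, the round contributes at most
$4\norm r^2/\lambda+n\bar\epsilon^{\,2}/(4\lambda)\le8D(p)^2/K$ to $\E X$.
\end{proof}

The first of the two supporting lemmas is deterministic.

\begin{lemma}\label{lem:core}
For any order of the leaves and any rewards $\phi_1,\ldots,\phi_T$,
\[
\sum_t\ip{V_t-K\pi_t}{\phi_t}
\le\Lambda\Big(2\sum_t\norm{\phi_t}_1^2\Big)^{1/2}
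+\sum_t\sum_ig_i\,V_t(i^-)_- ,
\]
where $i$ ranges over the internal nodes, and $g_i$ and $i^-$ are those of
round $t$.
\end{lemma}

\begin{proof}
Fix a round.  Since $V(i)=V(i^+)+V(i^-)$ and
$\bar\phi_i=\beta_{i^+}\bar\phi_{i^+}+\beta_{i^-}\bar\phi_{i^-}$,
\[
V(i^+)\bar\phi_{i^+}+V(i^-)\bar\phi_{i^-}-V(i)\bar\phi_i
=g_i\big(\beta_{i^-}V(i^+)-\beta_{i^+}V(i^-)\big).
\]
Summed over $i$, the left side telescopes to $\ip{V-K\pi}\phi$.  If
$\beta_{i^-}=0$, the right side is at most $g_iV(i^-)_-$.  Otherwise, by
\eqref{eq:theta}, it is the inner product of $(\Theta_{i^+},\Theta_{i^-})$
with the change made to $(a_{i^+},a_{i^-})$.  Over all rounds, terms of this
second kind add up to $\sum_j\ip{\Theta_j}{a_j}$, evaluated at the final
weights.

It remains to bound those weights.  An update at $i$ changes
$\norm{a_{i^+}}^2+\norm{a_{i^-}}^2$ by at most
\[
2g_i\big(\beta_{i^-}s_{i^+}-\beta_{i^+}s_{i^-}\big)+2g_i^2 .
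\]
The expression in parentheses is zero in the first two cases of the
definition of $\beta$.  In the third case an update requires
$\beta_{i^-}=1$.  Then $s_{i^-}>s_{i^+}$ and $s_{i^+}s_{i^-}\le0$, so the
expression equals $s_{i^+}\le0$.  Next, $g_i\le\sum_{z\in i}|\phi(z)|$, so
the sum of $g_i^2$ over one level is at most $\norm\phi_1^2$.  The final
weights at each depth therefore have total squared norm at most
$2\sum_t\norm{\phi_t}_1^2$.  Apply Cauchy--Schwarz at each depth.
\end{proof}

The second shows that a uniform offset absorbs most of the negative mass in
a random tree.  What matters is that the bound is quadratic in $r$ and does
not grow with the depth.

\begin{lemma}\label{lem:siblings}
For any label $y$, any $\lambda>0$, and any $r\in\R^n$ whose coordinates sum
to zero,
\[
\E\sum_{j\in\operatorname{sib}(y)}\Big(r(j)+\frac{\lambda|j|}n\Big)_-
\le\frac{4\norm r^2}\lambda .
\]
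\end{lemma}

\begin{proof}
We use three classical facts.  The expectation of a continuous convex
function of a sum drawn without replacement is at most its expectation
with replacement~\cite[Theorem~4]{Hoeffding}.  If $Z_0=0,Z_1,\ldots$ is a
random walk whose i.i.d.\ steps have mean $-\gamma<0$ and variance
$\sigma^2$, then Spitzer's identity~\cite{Spitzer} and Kingman's
bound~\cite{Kingman} give
\begin{equation}\label{eq:walk}
\sum_{u\ge1}\frac{\E(Z_u)_+}u=\E\sup_{u\ge0}Z_u\le\frac{\sigma^2}{2\gamma}.
\end{equation}

The nodes in $\operatorname{sib}(y)$ have sizes $1,2,4,\ldots,n/2$, and each
is a uniformly random subset of the labels other than $y$.  Over those
labels, $-r(z)$ has mean $\mu=r(y)/(n-1)$ and variance
$\sigma^2\le(\norm r^2-r(y)^2)/(n-1)$.  With $\gamma=\lambda/(2n)$,
\[
\Big(r(j)+\frac{\lambda|j|}n\Big)_-
\le\Big(\sum_{z\in j}(-r(z)-\mu-\gamma)\Big)_++|j|\,(\mu-\gamma)_+ .
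\]
The sizes add up to $n-1$, so the last terms contribute
$(r(y)-(n-1)\gamma)_+\le(r(y)-\lambda/4)_+\le r(y)^2/\lambda$.

Let $Z$ be the walk with steps $-r(z)-\mu-\gamma$, for $z\ne y$ drawn with
replacement.  The first term on the right has expectation at most
$\E(Z_{|j|})_+$.  The function $\psi(u)=\E(Z_u/u)_+$ is nonincreasing, by
Jensen's inequality, because the average of $u+1$ steps is the mean of the
averages that leave one step out.  Hence, by \eqref{eq:walk},
\[
\sum_{l\ge0}\E(Z_{2^l})_+=\sum_{l\ge0}2^l\psi(2^l)
\le2\sum_{u\ge1}\psi(u)\le\frac{\sigma^2}\gamma
\le\frac{4(\norm r^2-r(y)^2)}\lambda .
\]
Adding the two contributions proves the lemma.
\end{proof}

\subsection{Normalized Estimates}

Against predictors whose outputs are probability vectors, the ratio tree
can be used alone.  It then has no parameters to tune.

\begin{theorem}\label{thm:normal}
In each round predict $Q_t=\pi_t$, draw $z_t$ from $\pi_t$, and train the
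tree on $e_{y_t}-e_{z_t}$.  This takes time $O(\log n)$ per round.  For
every $W$ such that each $Wx_t$ is a probability vector,
\[
\Reg(W)\le6\,(\norm W\log_2n+3)\sqrt T .
\]
\end{theorem}

\begin{proof}
Take $K=1$, so that $V_t=p_t\ge0$.  By \eqref{eq:loss},
$\Reg(W)\le2\,\E\sum_t\ip{p_t-\pi_t}{e_{y_t}-e_{z_t}}$.
Lemma~\ref{lem:core} bounds this by $2\sqrt{8T}\,\E\Lambda$, and
\eqref{eq:Lambda} completes the proof.
\end{proof}

\subsection{Optimal Regret}\label{sec:optimal}

The factor $\log T$ in Theorem~\ref{thm:log} disappears if we shrink in
every round and take $K$ constant.  The factor $d$ comes from the tree,
which can lose a label at any one of its levels.  We add a second structure
that can only certify small caps, but tolerates errors in a constant
fraction of its regressors.  The tree is then needed only for labels whose
predictions exceed these caps.

\subsubsection{The Candidate List}

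We use linear-time error-correcting codes~\cite{Spielman} in the following
form.  There is an absolute constant $\kappa$ such that for each $d$ there
are integers $L\le\kappa d$ and $J\ge L/\kappa$, and maps
$C:\{1,\ldots,n\}\to\{\pm1\}^L$ and $\Dec:\{\pm1\}^L\to\{1,\ldots,n\}$
computable in time $O(d)$, such that $\Dec(\omega)=z$ whenever $\omega$
differs from $C(z)$ in fewer than $J$ positions.

Let $N=\lceil1/\eta\rceil$.  Give each label $z$ a bucket
$h(z)\in\{1,\ldots,N\}$ and a sign $\sigma_z$, all uniform and independent.
Bucket $u$ holds vectors $b_{u,1},\ldots,b_{u,L}\in H$, initially zero.  On
observation $x$ its \emph{word} $\omega_u$ consists of the signs of the
$\ip{b_{u,i}}x$, with zero counted as positive.  A label $z$ is
\emph{listed} if $\Dec(\sigma_z\omega_{h(z)})=z$.

To sample the list, choose a bucket $u$ and a sign $\sigma$ uniformly and
compute $z=\Dec(\sigma\omega_u)$.  Return $z$ if $h(z)=u$ and
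$\sigma_z=\sigma$, and return nothing otherwise.  Each listed label is
returned with probability $1/(2N)$.

The list is trained only on examples $(x,y)$ with $y$ not listed.  In that
case $\omega_{h(y)}$ differs from $\sigma_yC(y)$ in at least $J$ positions.
For each of the first $J$ such positions $i$, add $\sigma_yC_i(y)\,x$ to
$b_{h(y),i}$.  Testing, sampling and training all take time $O(d)$.

\subsubsection{Analysis with the Candidate List}

\begin{theorem}\label{thm:opt}
Run Algorithm~\ref{alg:capped} with $K=192$, $M=K(1+d^2)$, $\rho=1$,
$m=(1+d^2)^2$ and $\eta=B/(4\sqrt T)$, using the caps
\[
c_t(z)=K\pi_t(z)+f\cdot I[z\text{ is listed}],\qquad f=\frac{Kd^2}{2N}.
\]
After a miss, train the tree on $e_{y_t}$ if $y_t$ was listed, and train the
list otherwise.  Then for every sequence and every $W$ with $\norm W\le B$,
\[
\Reg(W)=O(B\sqrt T),
\]
with an absolute constant.  Each round takes time
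$O(\log^5n+\log^3n\,\log T)$, and each evaluation of $Q_t$ takes time
$O(\log n)$.
\end{theorem}

\begin{proof}
To sample the caps, use the tree with probability $1/(1+d^2)$ and the list
otherwise.  A round draws $m+4k(1+d^2)$ samples at cost $O(d)$ each, which
gives the running time.

We may again assume that $W$ has total loss at most $T$.  Since
$M^2/m=K^2$, the first line of the bound in Theorem~\ref{thm:capped} is
$O(B\sqrt T)$.  Let $\Delta=\sum_tD(p_t)^2$.  Let $S$ be the set of misses
with $y_t$ listed, and $S'$ the set of the other misses.  By
Lemma~\ref{lem:cover},
\[
\sum_{t\in S}\big(p_t(y_t)-c_t(y_t)\big)
\le\Lambda\sqrt{2|S|}-f|S|+X\le\frac{\Lambda^2}{2f}+X .
\]
As $N\le2/\eta$, we have $f\ge48d^2\eta$.  By \eqref{eq:Lambda},
\[
2\,\E\sum_{t\in S}\big(p_t(y_t)-c_t(y_t)\big)
\le\frac{(B+3K)^2}{48\eta}+\frac\Delta{12}=O(B\sqrt T)+\frac\Delta{12}.
\]
For $S'$ we use $c_t\ge0$, Lemma~\ref{lem:list} below, and the inequality
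$2\kappa\sqrt\eta\,D\le12\kappa^2\eta+D^2/12$.  They give
\[
2\,\E\sum_{t\in S'}\big(p_t(y_t)-c_t(y_t)\big)
\le2B\sqrt{\kappa T}+(\kappa K+12\kappa^2)\eta T+\frac\Delta{12}
=O(B\sqrt T)+\frac\Delta{12}.
\]
The term $-\Delta/6$ in Theorem~\ref{thm:capped} cancels both multiples of
$\Delta$.
\end{proof}

\begin{lemma}\label{lem:list}
Let $S'$ be the set of rounds in which the list is trained.  However $S'$ is
chosen,
\[
\E\sum_{t\in S'}p_t(y_t)\le\norm W\sqrt{\kappa T}
+\kappa\sum_{t=1}^T\Big(\frac{K\eta}2+\sqrt\eta\,D(p_t)\Big).
\]
\end{lemma}

\begin{proof}
This is a perceptron argument.  Each added vector has nonpositive inner
product with the weight it is added to.  The final weights, concatenated
into one vector $b$, therefore satisfy $\norm b^2\le JT$.  Define
$b^*_{u,i}=\sum_{z:h(z)=u}\sigma_zC_i(z)\,w_z$.  The signs are independent,
so $\E\norm{b^*}^2=L\norm W^2$.

An update to position $i$ in round $t$ increases $\ip{b^*}b$ by at least
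$p_t(y_t)-|\xi_{t,i}|$, where
\[
\xi_{t,i}=\sum_{z\neq y_t:\ h(z)=h(y_t)}\sigma_zC_i(z)\,p_t(z).
\]
Each round of $S'$ updates exactly $J$ positions, so
\[
J\sum_{t\in S'}p_t(y_t)\le\norm{b^*}\sqrt{JT}
+\sum_{t=1}^T\sum_{i=1}^L|\xi_{t,i}| .
\]
Split $p_t=p'+\epsilon$ as in the proof of Lemma~\ref{lem:cover}.  The part
of $\xi_{t,i}$ due to $p'$ has expected absolute value at most
$\norm{p'}_1/N\le K\eta/2$.  The part due to $\epsilon$ has second moment at
most $\norm\epsilon^2/N\le\eta D(p_t)^2$.  Take expectations, divide by $J$,
and use $L/J\le\kappa$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The first claim is a standard argument.  We include it to show that
Theorem~\ref{thm:opt} is tight among bounds that do not depend on the number
of features.

\begin{claim}\label{claim:lower}
Let $n\ge2$, $2\le B\le\sqrt T$ and $\dim H>T$.  For every learner there are
a sequence and a $W$ with $\norm W\le B$ such that
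$\Reg(W)\ge B\sqrt T/4$.
\end{claim}

\begin{proof}
Take orthonormal $u_0,\ldots,u_T$, and let $x_t=(u_0+u_t)/\sqrt2$.  Draw
independent uniform signs $\zeta_t$, and let $y_t$ be $1$ if $\zeta_t=1$ and
$2$ otherwise.  Any learner has expected loss at least $1/2$ per round.  Put
$\delta=B/(4\sqrt T)$ and
$w_1,w_2=\sqrt2\,(u_0/2\pm\delta\sum_t\zeta_tu_t)$, with all other rows zero.
Then $\norm W^2=1+B^2/4\le B^2$, and the loss of $W$ in each round is
$2(1/2-\delta)^2\le1/2-\delta$.  Some choice of signs gives regret at least
$\delta T$.
\end{proof}

The second claim explains the ratios.  With one linear or logistic
regressor per node, no method of building the tree gives sublinear regret.

\begin{claim}\label{claim:trees}
There is a distribution $P$ on three labels with $P(\cdot\mid x)=Wx$ and
$\norm W=\sqrt3$ for which the following holds.  Let $Q$ be any binary
conditional probability tree whose node estimates are monotone functions of
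affine functions of $x$.  Then
$\E\norm{Q(\cdot\mid x)-P(\cdot\mid x)}^2\ge1/2304$.
\end{claim}

\begin{proof}
Let $x$ be uniform on the nine permutations of $(\frac12,\frac12,0)$ and
$(\frac34,\frac14,0)$, and let $W$ be the identity.  By symmetry we may
assume that labels $1$ and $2$ are siblings.  At the points
\[
x^1=(\tfrac12,0,\tfrac12),\quad x^2=(\tfrac34,\tfrac14,0),\quad
x^3=(\tfrac14,\tfrac34,0),\quad x^4=(0,\tfrac12,\tfrac12),
\]
the probability of label $1$ given $\{1,2\}$ is $1,\frac34,\frac14,0$
respectively.  If their parent erred by less than $1/8$ at all four points,
its affine function would be strictly monotone along $x^1,\ldots,x^4$.  That
is impossible, since $x^1-x^4=x^2-x^3$.

So at one of the points the true value $\alpha$ and its estimate
$\hat\alpha$ differ by at least $1/8$.  There the first two coordinates of
$P$ are $s(\alpha,1-\alpha)$ with $s\ge1/2$, while those of $Q$ lie on the
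line spanned by $(\hat\alpha,1-\hat\alpha)$.  The distance to this line is at
least $s|\alpha-\hat\alpha|\ge1/16$, and the point has probability $1/9$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{survey} A.~Beygelzimer, H.~Daum\'e III, J.~Langford and P.~Mineiro.
Learning reductions that really work.  arXiv:1502.02704, 2015.

\bibitem{CPT} A.~Beygelzimer, J.~Langford, Y.~Lifshits, G.~Sorkin and
A.~Strehl.  Conditional probability tree estimation analysis and algorithms.
UAI, 2009.

\bibitem{BR} G.~Blanc and S.~Rendle.  Adaptive sampled softmax with kernel
based sampling.  ICML, 2018.

\bibitem{CLW} N.~Cesa-Bianchi, P.~Long and M.~Warmuth.  Worst-case quadratic
loss bounds for prediction using linear functions and gradient descent.
\emph{IEEE Transactions on Neural Networks} 7, 1996.

\bibitem{CCF} M.~Charikar, K.~Chen and M.~Farach-Colton.  Finding frequent
items in data streams.  ICALP, 2002.

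\bibitem{LOM} A.~Choromanska and J.~Langford.  Logarithmic time online
multiclass prediction.  NIPS, 2015.

\bibitem{recall} H.~Daum\'e III, N.~Karampatziakis, J.~Langford and
P.~Mineiro.  Logarithmic time one-against-some.  arXiv:1606.04988, 2016.

\bibitem{GLPS} A.~Gilbert, Y.~Li, E.~Porat and M.~Strauss.  Approximate sparse
recovery: optimizing time and measurements.  STOC, 2010.

\bibitem{HM} S.~Hart and A.~Mas-Colell.  A simple adaptive procedure leading
to correlated equilibrium.  \emph{Econometrica} 68, 2000.

\bibitem{Hoeffding} W.~Hoeffding.  Probability inequalities for sums of
bounded random variables.  \emph{Journal of the American Statistical
Association} 58, 1963.

\bibitem{HKLZ} D.~Hsu, S.~Kakade, J.~Langford and T.~Zhang.  Multi-label
prediction via compressed sensing.  arXiv:0902.1284, 2009.

\bibitem{PLT} K.~Jasinska-Kobus, M.~Wydmuch, K.~Dembczy\'nski, M.~Kuznetsov
and R.~Busa-Fekete.  Probabilistic label trees for extreme multi-label
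classification.  arXiv:2009.11218, 2020.

\bibitem{Kingman} J.~F.~C.~Kingman.  Some inequalities for the queue GI/G/1.
\emph{Biometrika} 49, 1962.

\bibitem{Spielman} D.~Spielman.  Linear-time encodable and decodable
error-correcting codes.  \emph{IEEE Transactions on Information Theory} 42,
1996.

\bibitem{Spitzer} F.~Spitzer.  A combinatorial lemma and its application to
probability theory.  \emph{Transactions of the American Mathematical Society}
82, 1956.

\bibitem{Vincent} P.~Vincent, A.~de Br\'ebisson and X.~Bouthillier.  Efficient
exact gradient update for training deep networks with very large sparse
targets.  NIPS, 2015.

\bibitem{VTS} V.~Vovk, A.~Takemura and G.~Shafer.  Defensive forecasting.
AISTATS, 2005.

\bibitem{Wydmuch} M.~Wydmuch, K.~Jasinska, M.~Kuznetsov, R.~Busa-Fekete and
K.~Dembczy\'nski.  A no-regret generalization of hierarchical softmax to
extreme multi-label classification.  arXiv:1810.11671, 2018.

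\bibitem{CFR} M.~Zinkevich, M.~Johanson, M.~Bowling and C.~Piccione.  Regret
minimization in games with incomplete information.  NIPS, 2007.

\end{thebibliography}

\end{document}
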